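# Compilation of Rational Matrix Expressions with Symbolic Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When matrix sizes are unknown at compile time, a single sequence of kernel calls can be arbitrarily far from optimal. López, Karlsson, and Bientinesi overcame this for generalized matrix chains and left general expressions open. We treat expressions built by sums, products, transposes, and nested inverses from dense general or symmetric operands, which may be repeated. Our benchmark is the cheapest program made of such matrix operations that stays correct when all sizes are multiplied by a common integer. Call an expression *regular* if it is defined when the operands declared square are suitable multiples of the identity and the others are zero. For a regular expression of length $s$, we determine the optimal cost for all sizes within a factor $O(s^3)$. A variant attaining this bound depends only on the order of the sizes and is constructed with polynomially many scalar operations. For every other expression, finitely many blocked variants come within a constant that depends on the expression. The bounds hold for FLOPs and for every symmetric, monotone, subadditive kernel cost. We also show that bounded loss can require exponentially many variants if each must be generated in full. All results concern exact arithmetic on generic inputs.

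## I. Introduction

A linear algebra compiler maps an expression to calls to kernels such as those in BLAS and LAPACK. The best mapping depends on the matrix sizes, which often become known only at run time. López, Karlsson, and Bientinesi [1] address this for products of $n$ possibly transposed, inverted, or structured matrices. They generate at most $n+1$ code variants, and prove that one of them is always within a factor 16 of the best parenthesization. They identify a compiler for general expressions with symbolic sizes as the unsolved problem behind their work.

For general expressions, parenthesizations are no longer an adequate benchmark. Let $A,B$ be $n\times n$, let $U$ be $n\times k$, and let $V$ be $k\times n$, with $k\ll n$. Both

$$(I+UV)^{-1}B\qquad\text{and}\qquad (A+UV)^2-A^2$$

cost $\Theta(n^3)$ FLOPs as written. Both can be evaluated in $O(n^2k)$, the first by the Woodbury identity and the second by expanding and cancelling. An expression has infinitely many equivalent forms, so a performance guarantee needs a lower bound that covers all of them.

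We prove such a bound and construct code that meets it. Expand a regular expression as a power series, whose terms are matrix chains. The *bottleneck* of a chain is its smallest size. The *width* of an operand is, roughly, the largest bottleneck of a chain that contains the operand and either occurs as a term or can be repeated indefinitely inside terms. Every program must pay for multiplying each operand by as many vectors as its width, and a similar charge applies to the output. Up to a factor independent of the sizes, no other cost is necessary.

This article makes the following contributions, in the kernel model of Section III.

- For regular expressions of length $s$, we determine the optimal cost within a factor $O(s^3)$ and construct variants that attain the bound (Theorem 1). This class includes all inverse-free expressions, chains with inverted factors, the Kalman gain, and ridge regression.
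- We show that a sum of $k$ chains of length three can need $2^k$ variants for any bounded loss in FLOPs (Theorem 2). The polynomial number of variants in [1] therefore does not extend to sums.
- For arbitrary expressions, such as least squares, we show that finitely many blocked variants are within an expression-dependent constant of optimal (Theorem 3).

Operands are dense and either general or symmetric. Correctness means equality as rational maps, and we do not address rounding errors.

*Organization of the paper.* Section II reviews earlier work. Section III defines the model. Section IV constructs the variants, and Section V proves the bounds. Section VI removes the regularity assumption. Section VII gives examples, and Section VIII concludes.

## II. Related Work

Chandra [3] showed that evaluating a standard chain outward from its smallest size costs less than twice the optimum. López et al. proved that these *fanning-out* parenthesizations are the only indispensable ones [2], and extended the guarantee to generalized chains [1]. On a standard chain, our construction returns the fanning-out variants.

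Linnea [4] and SPORES [5] optimize more general expressions by searching through rewritings. We know of no earlier method for expressions with sums and inverses that is guaranteed, for all sizes, to be close to the best equivalent kernel program.

Several of our tools are classical. Linearization and minimization of noncommutative rational series go back to Schützenberger [6], [7]. Van den Brand [8] linearizes formulas in rectangular matrices to obtain dynamic algorithms. Lemma 5 adapts the description of the domain of a rational function by its minimal pencil, due to Kaliuzhnyi-Verbovetskyi and Vinnikov [9] and Volčič [10]. Klep and Volčič [11] relate the singularities of a pencil to its coefficient algebra modulo the radical, which also underlies our Step 2.

Elimination along strong components appears in path problems [12] and sparse factorization [13]. Perturbing a matrix in directions that its products cannot detect is a standard lower-bound device [14]. Section VI uses noncommutative rank [15], [16].

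## III. Design of the Code Generator

### A. Expressions

An operand has a *type* $(u,v)$, where $u$ and $v$ are the size symbols of its rows and columns. It is *square* if $u=v$, and a square operand may be declared symmetric. An *expression* $f$ is a well-typed formula built from operands and identity matrices by real scalar multiples, sums, products, transposes, and inverses of square subexpressions. Its *length* $s$ is its number of nodes, and its type is denoted by $(u_0,v_0)$.

An *instance* $\boldsymbol q$ assigns a positive integer $q_v$ to each symbol $v$. A vector is a matrix with a symbol of value 1. An instance is *feasible* if $f$ is defined on some input of that size.

**Definition 1.** An expression is *regular* if there are scalars $a_X$ such that it is defined when each square operand $X$ equals $a_XI$ and every other operand is zero. This input is the *base point*.

At the base point every subexpression is zero or a multiple of the identity. Regularity therefore does not depend on the instance. We assume that the scalars $a_X$ are given.

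### B. Programs and cost functions

A function $\phi:\mathbb N^3\to\mathbb R_{>0}$ is *admissible* if it is symmetric, and nondecreasing and subadditive in each argument. Examples are:

- the FLOP count $abc$, up to a constant;
- the cost $abc/\min(a,b,c)^\delta$, with $0\le\delta\le1$, of fast multiplication by square blocks;
- the time model $\theta_0+\theta_1(ab+bc+ca)+\theta_2abc$, with $\theta_i>0$.

A *program* starts from the operands and from identity and zero matrices. It applies a finite sequence of well-typed instructions and may reuse any value.

| Instruction | Cost |
|---|---|
| Sum, scalar multiple, or transpose with an $a\times b$ result | $\phi(a,b,1)$ |
| Product of an $a\times b$ and a $b\times c$ value | $\phi(a,b,c)$ |
| Inversion of a block matrix of order $a$ assembled from earlier values, returning all blocks of the inverse | $\phi(a,a,a)$ |

Every program also pays $\phi(q_{u_0},q_{v_0},1)$ to write its output. A dense linear solve is modeled as an inversion followed by a product, which changes its FLOP count by a constant factor.

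**Definition 2.** A program is *correct at* $\boldsymbol q$ if, for every $n\ge1$, it is defined on some input of size $n\boldsymbol q$ and agrees with $f$ on all inputs of that size on which both are defined. For feasible $\boldsymbol q$, $\mathrm{OPT}(\boldsymbol q)$ is the infimum of the costs at $\boldsymbol q$ of such programs.

A competing program may thus be tailored to $\boldsymbol q$ and have any length. It may use every identity that remains valid when matrix entries are replaced by square blocks. This includes distributivity and the Woodbury identity, but excludes the commutativity of $1\times1$ matrices.

A *variant* is a program that is correct at every instance. Adapting [1], the *total penalty* of a set of variants is the supremum over $\boldsymbol q$ of its least cost divided by $\mathrm{OPT}(\boldsymbol q)$, minus one.

A program that is defined somewhere is defined on a dense Zariski-open set, and *generic* refers to such sets. Identities on real inputs extend to complex inputs, with transposition left unconjugated. We use complex inputs in the proofs.

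### C. Widths

Let $f$ be regular. Each operand $X$ gives a *letter*, namely $X-a_XI$ if $X$ is square and $X$ otherwise. If $X$ is not symmetric, the transpose of this letter is a second letter. Let $\Sigma$ be the set of letters.

Pushing all transposes to the leaves turns $f$ into a transposition-free expression $\hat f$ in the letters. A *point* $X=(X_e)_{e\in\Sigma}$ assigns independent matrices to the letters. Inputs correspond to special points, and the base point corresponds to $X=0$. Expanding each inverse in a geometric series gives

$$\hat f=\sum_w f_w\,w,$$

where $w$ ranges over the well-typed words of type $(u_0,v_0)$. The *bottleneck* $b(w)$ of a nonempty word is the smallest row or column size of any of its letters.

**Definition 3.** A nonempty word $w$ is a *term* if $|w|\ge2$ and $f_w\ne0$. It is a *cycle* if there are words $x,y$ such that $f_{xw^jy}\ne0$ for infinitely many $j$. The *width* $k_e$ of $e\in\Sigma$ is the largest bottleneck of a term or cycle that contains $e$, or 0 if there is none.

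We represent the output by an extra letter $z$ of type $(v_0,u_0)$. Its width $k_z$ is the largest bottleneck of a term, or 1 if there is none. Writing $(u_e,v_e)$ for the type of $e$, define

$$\Gamma(\boldsymbol q)=\max\bigl\{\phi(q_{u_e},q_{v_e},k_e)\;:\;e\in\Sigma\cup\{z\},\ k_e>0\bigr\}.\tag{1}$$

We will show that $\Gamma$ is the optimal cost up to a factor independent of the sizes.

## IV. From Size Order to Code Variant

Fix a total order $\prec$ of the size symbols. An instance is *sorted by* $\prec$ if $u\prec v$ implies $q_u\le q_v$. We construct a variant $E^\prec$ for these instances in four steps.

Step 1 is independent of the order and runs at compile time. The other steps need only the order. They can be planned in advance for selected orders, or planned at dispatch and cached.

*Step 1: Linearization.* A *pencil* has finitely many *states*, each carrying a size symbol $\sigma(i)$. It is a square array $A$ whose $(i,j)$ entry is a linear combination of letters and identities of type $(\sigma(i),\sigma(j))$. We write $\hat f=\lambda A^{-1}\mu$. The scalar row $\lambda$ and column $\mu$ are supported on states with symbols $u_0$ and $v_0$, respectively, and their entries act as multiples of the identity.

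An identity matrix needs one state, and a scalar multiple rescales $\lambda$. The remaining rules are as follows.

| Subexpression | $A$ | $\lambda$ | $\mu$ |
|---|---|---|---|
| leaf $X$ | $\begin{pmatrix}I&-X\\0&I\end{pmatrix}$ | $(1,0)$ | $\binom01$ |
| $f_1+f_2$ | $\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix}$ | $(\lambda_1,\lambda_2)$ | $\binom{\mu_1}{\mu_2}$ |
| $f_1f_2$ | $\begin{pmatrix}A_1&-\mu_1\lambda_2\\0&A_2\end{pmatrix}$ | $(\lambda_1,0)$ | $\binom0{\mu_2}$ |
| $f_1^{-1}$ | $\begin{pmatrix}A_1&\mu_1\\\lambda_1&0\end{pmatrix}$ | $(0,-1)$ | $\binom01$ |

Consider a point at which all proper subexpressions are defined. By induction and the Schur complement formula, $A$ is invertible there exactly when $\hat f$ is defined, and then $\hat f=\lambda A^{-1}\mu$. This does not require regularity.

For regular $f$, the scalar matrix $A(0)$ is invertible and links only states with equal symbols. Multiplying $A$ and $\mu$ by $A(0)^{-1}$ makes the constant part the identity. With three more states we subtract the words of length at most one. This gives

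$$g:=\sum_{|w|\ge2}f_w\,w=\lambda\,G(X)\,\mu,\qquad G(X)=(I-T(X))^{-1}.\tag{2}$$

Here $T(X)$ has blocks $\sum_{e\in\Sigma}(T_e)_{ij}X_e$ for scalar matrices $T_e$. The coefficients of $g$ are $g_w=\lambda T_w\mu$, where $T_w$ is the product of the $T_e$ along $w$.

Finally, apply the standard minimization [7]: restrict to the span of the rows $\lambda T_w$, and then do the same for the columns $T_w\mu$. Each of these vectors is supported on a single symbol, so the new states again carry symbols. We obtain $N\le2s+3$ states, and (2) is *minimal*: the rows $\lambda T_w$ span $\mathbb R^N$, and so do the columns $T_w\mu$. Put $T_z=\mu\lambda$.

*Step 2: Change of basis.* This step makes cancellations visible as zeros. For a set $B$ of states, let $T_e^B$ be the principal submatrix of $T_e$ on $B$, and let $T_w^B$ be the product of these submatrices along $w$. Apply the following procedure to the set of all states.

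1. Let $\mathcal A$ be the algebra generated by the $T_e^B$, for $e\in\Sigma\cup\{z\}$, and the coordinate projections onto the states of each symbol. Compute its radical
$$\mathcal R=\{x\in\mathcal A:\operatorname{tr}(xy)=0\text{ for all }y\in\mathcal A\}.$$
2. Choose a basis adapted to the row spaces $\mathbb R^B\supseteq\mathbb R^B\mathcal R\supseteq\mathbb R^B\mathcal R^2\supseteq\cdots$, with each basis vector supported on one symbol. Transform $\lambda$, $\mu$, and all $T_e$ accordingly. This divides $B$ into *layers*.
3. Let $v_B$ be the $\prec$-smallest symbol in $B$. Remove the states with symbol $v_B$ from each layer, and recurse on each nonempty remainder.

The set $\mathcal R$ is an ideal whose elements have traceless powers, so it is nilpotent and the chain ends at zero. Each space in the chain is invariant under the projections, so the required basis exists.

In this basis every $T_e^B$ is block upper triangular with respect to the layers. Its diagonal blocks vanish if $T_e^B\in\mathcal R$. Later basis changes take place within layers and preserve both properties.

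*Step 3: Factorization.* Form the directed graph on the states with an edge $i\to j$ whenever $(T_e)_{ij}\ne0$ for some $e\in\Sigma\cup\{z\}$. Number the states from the $\prec$-largest symbol to the smallest. On a sorted instance, their sizes $m_i=q_{\sigma(i)}$ satisfy $m_1\ge\dots\ge m_N$.

Let $S_p$ be the strong component of $p$ in the subgraph on $\{1,\dots,p\}$, and let $S'_p=S_p\setminus\{p\}$. Call $p$ a *pivot* if $S_p$ contains an edge, possibly a loop.

Every strong component $K$ of $S'_p$ equals $S_r$, where $r=\max K$. Indeed, $K\subseteq S_r$ by definition. Conversely, $S_r$ is strongly connected, lies in $S_p$, and avoids $p$, so $S_r\subseteq K$.

Write $M=T(X)$ and $G_S=(I-M_{SS})^{-1}$. The letter $z$ affects the graph but does not occur in $M$. For each pivot $p$ in increasing order, with $S'=S'_p$, the variant computes

$$Y=G_{S'}M_{S'p},\qquad C_p=\binom YI\,(I-M_{pp}-M_{pS'}Y)^{-1},\qquad R_p=\bigl(M_{pS'}G_{S'},\ I\bigr).\tag{3}$$

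The block inversion formula gives

$$G_{S_p}=(G_{S'_p}\oplus0)+C_pR_p.\tag{4}$$

The matrix $G_{S'}$ is never formed. To apply it to a block column, we use back substitution over the strong components of $S'$. A component $S_r$ has $G_{S_r}=I$ unless $r$ is a pivot. If $r$ is a pivot, we apply $G_{S_r}$ to a block column $F$ by (4), using a recursive application of $G_{S'_r}$ and the product $C_r(R_rF)$. Application to a block row is symmetric. Only blocks $M_{ij}$ that correspond to edges inside some $S_p$ are formed.

*Step 4: Assembly.* The variant computes

$$g=\sum_{p\text{ pivot}}(\lambda_{S_p}C_p)(R_p\,\mu_{S_p}),\tag{5}$$

omitting the summands for which $\lambda$ or $\mu$ vanishes on $S_p$. It then adds the words of length at most one.

For a standard chain with distinct size symbols, the graph is a single directed cycle and the only pivot is the smallest size. Apart from trivial operations, $E^\prec$ is then the fanning-out variant.

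## V. Theory for Variant Selection

We first bound the cost of $E^\prec$ by a multiple of $\Gamma$. We then show that no correct program costs less than $\Gamma/2$. Throughout, $\phi$ is admissible and $\boldsymbol q$ is sorted by $\prec$.

### A. Upper bound

The first lemma says that the graph does not overstate any width.

**Lemma 1.** Suppose that $(T_e)_{ij}\ne0$ after Step 2, and that the edge $i\to j$ lies on a closed walk whose states all have size at least $k$. Then $k_e\ge k$.

*Proof.* For every set $B$ in the recursion and every word $w$, if $T_w^B$ is not nilpotent, then neither is $T_w$. To see this, let $B''$ arise from a layer $B'$ of $B$, and suppose $T_w^{B''}$ is not nilpotent. Then $w$ avoids the symbol $v_B$, so $T_w^{B'}=T_w^{B''}\oplus0$. This is a diagonal block of the block triangular matrix $T_w^B$. The claim follows by induction.

Now follow the recursion, starting from the set of all states. If the closed walk lies in $B$, triangularity confines it to one layer. If it also avoids the symbol $v_B$, it lies in one of the next sets. We therefore reach a set $B$ in which the walk lies in one layer and visits a state with symbol $v_B$. All states of this $B$ have size at least $k$.

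The entry $(T_e)_{ij}$ lies in a diagonal block, so $T_e^B\notin\mathcal R$. Hence $\operatorname{tr}T_w^B\ne0$ for some word $w$ over $\Sigma\cup\{z\}$ that begins with $e$. The projections are not needed here, since multiplying a $T_{e'}^B$ by one of them either fixes or annihilates it. Thus $T_w$ is not nilpotent and $b(w)\ge k$.

Suppose $w$ does not contain $z$. Choose finitely many words $x$ and $y$ such that the rows $\lambda T_x$ and the columns $T_y\mu$ span. For every $j$, one of these pairs satisfies $\lambda T_xT_w^jT_y\mu\ne0$. Some pair does so infinitely often. Hence $w$ is a cycle, and $k_e\ge k$.

Otherwise, rotate $w$ into the form $zw_1\cdots zw_r$, with each $w_i$ over $\Sigma$. The corresponding matrix is not nilpotent and has rank one, so its trace $\prod_i g_{w_i}$ is nonzero. Every $w_i$ is therefore a term with bottleneck at least $k$. Since $e$ equals $z$ or occurs in some $w_i$, we get $k_e\ge k$. ∎

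**Lemma 2.** The program $E^\prec$ is a variant. It has $O(s^3)$ instructions, each of cost at most $\Gamma(\boldsymbol q)$.

*Proof.* Every matrix inverted in (3) equals $I$ at the base point, so $E^\prec$ is defined there on every instance. It suffices to verify (5) as an identity of power series.

The series $g$ is a sum over walks. A walk from $i$ to $j$ contributes $\lambda_i\mu_j$ times the product of its blocks of $M$. If $\lambda_i\mu_j\ne0$, then $T_z$ supplies an edge $j\to i$ that closes the walk. Its largest state $p$ is then a pivot, and the walk lies in $S_p$. By (4), $C_pR_p$ sums exactly the walks in $S_p$ that visit $p$. Thus (5) counts each contribution once.

Fix a pivot $p$. Every edge $i\to j$ in $S_p$ lies on a closed walk in $S_p$, so Lemma 1 gives

$$\phi(m_i,m_j,m_p)\le\Gamma.\tag{6}$$

Let $r\in S_p$ be a pivot, possibly $p$ itself, and let $i\in S_r$. Then $i$ has an out-neighbor $j\in S_r\subseteq S_p$, and $m_j\ge m_r$. Hence

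$$\phi(m_i,m_r,m_p)\le\Gamma.\tag{7}$$

While $p$ is processed, the products in the back substitution are covered by (6). The products with blocks of $C_r$ and $R_r$ are covered by (7). So are the remaining products and the inversion in (3), by taking $r=p$. If $p$ contributes to (5), then $S_p$ contains an edge of $T_z$, and (6) covers that product too.

Each sum, scaling, or transpose has the shape of an operand or result just considered, of a letter of positive width, or of the output. It therefore costs at most $\Gamma$.

One application of $G_{S'_p}$ uses each edge at most once. It also uses each pivot at most once, for $O(N)$ block products. It thus takes $O(N^2)$ instructions, and there are two applications per pivot. Forming the blocks of $M$ takes $O(|\Sigma|N^2)$ instructions. The total is $O(s^3)$. ∎

### B. Lower bound

We need three preparatory lemmas. The first removes transposition. Given a program $P$, let $\hat P$ compute two values for each value of $P$, one for the value and one for its transpose. A transposition then only exchanges the two. Thus $\hat P$ is a transposition-free program in the letters, with two copies of each product and inversion of $P$.

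**Lemma 3.** (a) If $P$ is correct at $\boldsymbol q$, then for every $n$, $\hat P$ is defined and equals $\hat f$ at generic points of size $n\boldsymbol q$. (b) For any expression $f$, if $\hat f$ is defined at some point of size $\boldsymbol q$, then $2\boldsymbol q$ is feasible.

*Proof.* On points that come from inputs, $\hat P$ and $\hat f$ reproduce $P$ and $f$. In (a), they are therefore generically defined.

Let $\bar e$ be the transposed letter of $e$, with $\bar e=e$ for symmetric operands. For a point $X$, put $X^\dagger_e=X_{\bar e}^T$ and $Y=X\oplus X^\dagger$. For each symbol $v$, let $J_v=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ and factor $J_v=K_v^TK_v$ over $\mathbb C$.

If $e$ has type $(u,v)$, then $J_vY_e^TJ_u=Y_{\bar e}$. The matrices $Z_e=K_uY_eK_v^{-1}$ therefore satisfy $Z_e^T=Z_{\bar e}$. In other words, $Z$ comes from an input of twice the size.

Transposition-free programs commute with direct sums and changes of basis. If such a program is defined somewhere, then for generic $X$ it is defined at $X$ and $X^\dagger$, and hence at $Z$. This proves (b). In (a), the equality of $P$ and $f$ at $Z$ gives $\hat P(X)=\hat f(X)$. ∎

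The next lemma converts a bottleneck into a rank.

**Lemma 4.** Let $p$ be a rational matrix function on the points of size $n\boldsymbol q$, with expansion $\sum_xp_x\,x$ near zero. Suppose that $p_w\ne0$ for a nonempty word $w$ with $b(w)\ge k$ and $|w|\le n$. Then $p$ has generic rank at least $nk$.

*Proof.* Set to zero every letter that has a size below $k$. Let $\ell\le|w|$ be the least length of a remaining word with nonzero coefficient. For each remaining letter $e$, put the weighted cyclic shift $\sum_{i\bmod nk}\xi_{e,i}E_{i,i+1}$ in the leading $nk\times nk$ block, and zeros elsewhere.

In the leading block, the part of $p$ of degree $\ell$ is a cyclic shift by $\ell$ with weights

$$\sum_{e_1,\dots,e_\ell}p_{e_1\cdots e_\ell}\;\xi_{e_1,i}\cdots\xi_{e_\ell,i+\ell-1}.$$

Since $\ell\le nk$, distinct words give distinct monomials. We can thus choose $\xi$ so that all weights are nonzero. If the point is scaled by $\varepsilon$, the leading block of $p$ is $\varepsilon^\ell$ times this invertible shift, plus $O(\varepsilon^{\ell+1})$. It is invertible for small $\varepsilon\neq0$. ∎

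The third lemma says that no program can avoid the singularities of the minimal pencil. It is proved in Appendix A.

**Lemma 5.** If $P$ is correct at $\boldsymbol q$ and $\hat P$ is defined at a point $X$ of size $n\boldsymbol q$, then $I-T(X)$ is invertible.

**Lemma 6.** $\mathrm{OPT}(\boldsymbol q)\ge\Gamma(\boldsymbol q)/2$.

*Proof.* If $g=0$, then $\Gamma$ is the cost of writing the output. Assume $g\ne0$, and let $P$ be correct at $\boldsymbol q$. Fix $e\in\Sigma\cup\{z\}$ of type $(u,v)$ with $k_e>0$. It suffices to show that the products and inversions of $\hat P$ cost at least $\phi(q_u,q_v,k_e)$ in total. Note that $k_e\le\min(q_u,q_v)$.

By unfolding sums and scalar multiples, write each value of $\hat P$ as a fixed linear combination of letters, identities, products, and blocks of inverses. We evaluate $\hat P$ at size $n\boldsymbol q$ for large $n$, and measure its cost at $\boldsymbol q$.

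*The output letter.* Let $e=z$. If the combination for the output contains a block of an inverse, that inversion has order at least $\max(q_u,q_v)$ and already costs enough.

Otherwise, let $t_1,\dots,t_r$ be the inner sizes of the products in the combination. Then $\hat f$ minus a polynomial of degree at most one has generic rank at most $n\sum_it_i$. Lemma 4, applied to a term with bottleneck $k_z$, gives $\sum_it_i\ge k_z$. By admissibility,

$$\sum_i\phi(q_u,q_v,t_i)\ge\phi(q_u,q_v,k_e).\tag{8}$$

*An input letter.* Let $e\in\Sigma$. Call a value *exposed* if $e$ has a nonzero coefficient in its combination. Exposed values have type $(u,v)$. An inversion with an exposed block already costs enough, and so does a product of two exposed values, for which $u=v$. Assume that neither occurs.

Let $t_1,\dots,t_r$ be the third sizes of the products with an exposed factor, and put $W=\sum_it_i$. By the inequality (8), it suffices to show that $W\ge k_e$.

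Run $\hat P$ at a generic point $X$. Stack into $L$ the values that multiply an exposed value from the left. Concatenate into $R$ those that multiply one from the right. The number of rows of $L$ plus the number of columns of $R$ is $nW$. Let

$$H=\{h:Lh=0,\ hR=0\}.$$

Write $X+h$ for the point in which $X_e$ is replaced by $X_e+h$. For $h\in H$, induction over the instructions shows that every product and every inverted matrix is unchanged. Each value changes by $h$ times its coefficient of $e$. Hence

$$\hat P\text{ is defined on all of }X+H,\qquad\hat P(X+h)=\hat P(X)+\gamma h,\tag{9}$$

where $\gamma$ is the coefficient of $e$ in the output. Terms with $\gamma$ are absent if the types differ.

Suppose a matrix $\nabla$ satisfies $\operatorname{tr}(\nabla h)=0$ for all $h\in H$. Taking $h$ of rank one shows that $y\nabla x=0$ whenever $Lx=0$ and $yR=0$. The codimensions of these two subspaces add up to at most $nW$, so

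$$\operatorname{rank}\nabla\le nW.\tag{10}$$

Let $w$ be a term or cycle that contains $e$ and has bottleneck $k_e$. In each case we find such a $\nabla$ of rank at least $nk_e$.

**Case I: $w$ is a term.** Take a generic matrix for $z$, and put $\Phi=\operatorname{tr}\bigl(z(\hat f-\gamma e)\bigr)$. By (9), $\Phi$ is constant on $X+H$ near $X$. Its derivative in the direction $h$ is $\operatorname{tr}(\nabla h)$, where the rational function $\nabla$ has the expansion

$$\nabla=\sum_{x,y}(\hat f-\gamma e)_{xey}\;y\,z\,x.$$

Distinct pairs $(x,y)$ give distinct words $yzx$. A factorization $w=xey$ gives a word with coefficient $f_w\ne0$ and bottleneck at least $k_e$. Lemma 4, over the alphabet $\Sigma\cup\{z\}$, yields $\operatorname{rank}\nabla\ge nk_e$.

**Case II: $w$ is a cycle.** Put $\Phi=\det(I-T(X))$. By (9) and Lemma 5, this polynomial has no zero on the complex affine space $X+H$. It is therefore constant there. Its logarithmic derivative in the direction $h$ is $-\operatorname{tr}(\nabla h)$, where

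$$\nabla=\sum_x\operatorname{tr}(T_eT_x)\,x$$

and $x$ ranges over the words of type $(v,u)$.

Since $w$ is a cycle, $T_w$ is not nilpotent. Hence $\operatorname{tr}T_w^j\ne0$ for some $j\ge2$. Rotate $w^j$ into the form $ex$. Then $x$ has a nonzero coefficient in $\nabla$ and bottleneck at least $k_e$. Lemma 4 again yields $\operatorname{rank}\nabla\ge nk_e$.

In both cases, (10) gives $W\ge k_e$. ∎

### C. Selecting variants

**Theorem 1.** Let $f$ be a regular expression of length $s$, given with a base point. For every order $\prec$ of its size symbols, the variant $E^\prec$ can be constructed with $s^{O(1)}$ exact scalar operations. For every admissible $\phi$ and every instance $\boldsymbol q$ sorted by $\prec$,

$$\tfrac12\,\Gamma(\boldsymbol q)\;\le\;\mathrm{OPT}(\boldsymbol q)\;\le\;\operatorname{cost}(E^\prec,\boldsymbol q)\;\le\;C\,s^3\,\Gamma(\boldsymbol q),$$

where $C$ is an absolute constant. In particular, the set of variants $E^\prec$ has total penalty $O(s^3)$.

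*Proof.* The inequalities follow from Lemmas 2 and 6. Step 1 is linear algebra in dimension $O(s)$. The recursion of Step 2 has depth at most $N$, and the sets at each depth are disjoint. Each call finds a basis of $\mathcal A$ by multiplying by generators until the span stabilizes, and then solves linear systems in dimension at most $N^2$. Planning Steps 3 and 4 requires only graph searches. ∎

The choice of variant does not depend on $\phi$. Sorting the sizes gives the guarantee for all admissible cost models at once.

There can be many orders. The next theorem shows that no other choice of variants keeps their number polynomial.

**Theorem 2.** Let $f=\sum_{j=1}^kA_jB_jC_j$, where $A_j$, $B_j$, $C_j$ have types $(v,a_j)$, $(a_j,b_j)$, $(b_j,v)$ and all $2k+1$ symbols are distinct. For $\phi(a,b,c)=abc$, every set of variants with finite total penalty has at least $2^k$ members.

*Proof.* A *choice* selects one symbol from each pair $\{a_j,b_j\}$. Give size $n$ to $v$ and the selected symbols, and size 1 to the others. Fanning out from the size 1 in each summand costs $O(kn^2)$.

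A finite set with finite total penalty thus has, for each choice, a member of cost $O(n^2)$ for infinitely many $n$. That member has no product with three symbols of size $n$, and no inversion that involves $v$.

If the set has fewer than $2^k$ members, one member $P$ serves two choices that differ at some $j$. Then no product in $P$ with result type $(v,v)$ has inner symbol $v$, $a_j$, or $b_j$.

Now give these three symbols size $n$ and all others size 1. No operand has type $(v,v)$. The output of $P$ is therefore $\gamma I$ plus a fixed number of matrices of rank at most one, for a fixed scalar $\gamma$. So the rank of $f-\gamma I$ is bounded independently of $n$ on generic inputs, and hence on all inputs.

However, this rank is $n$ when $A_j=B_j=I$, $C_j=(\gamma+1)I$, and all other operands are zero. This is a contradiction for large $n$. ∎

Polynomial code size thus requires a departure from emitting every variant in full. Theorem 1 provides one. The generator emits the $O(s^3)$ scalars of (2), together with a fixed routine for Steps 2–4 whose planning overhead does not grow with the matrix sizes.

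## VI. Extending the Variants to All Expressions

The least-squares expression $(A^TA)^{-1}A^TB$ with rectangular $A$ is not regular. It becomes regular once $A$ is split into a square block and the remaining rows. A similar partition exists for every expression.

A *blocked variant* partitions the operands into a fixed number of blocks, whose sizes are chosen from the instance. It runs a program on the blocks and returns the result block by block.

Let $\mathcal D$ be the set of feasible size vectors, where sizes may now be zero and the empty matrix counts as invertible. Direct sums of inputs show that $\mathcal D$ is closed under addition. The following lemma is proved in Appendix B.

**Lemma 7.** The monoid $\mathcal D$ is finitely generated.

**Theorem 3.** For every expression $f$, there are a constant $\rho$ and a finite set of blocked variants with the following property. For every admissible $\phi$ and every feasible instance $\boldsymbol q$, one of them is correct at $\boldsymbol q$ and costs at most $\rho\cdot\mathrm{OPT}(\boldsymbol q)$.

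*Proof.* Let $\alpha_1,\dots,\alpha_r$ generate $\mathcal D$, and fix a real input $X^{(j)}$ of size $\alpha_j$ on which $f$ is defined. Put $K=\max_v\sum_j\alpha_j(v)$.

Write $\boldsymbol q=\sum_jt_j\alpha_j$ and discard the indices with $t_j=0$. Partition dimension $v$ into $\alpha_j(v)$ parts of size $t_j$ for each $j$. Regard the $t_j$ as values of new size symbols, and the blocks of the operands as new operands. A symmetric operand contributes symmetric diagonal blocks and general blocks above the diagonal.

The expression is defined on the input $\bigoplus_jX^{(j)}\otimes I_{t_j}$. Each block of this input is a multiple of the identity if its two symbols agree, and zero otherwise. The input therefore has the form of a base point for the new operands.

Split the states of the pencil of $f$ in the same way. Each block $F$ of the output is then given by a pencil of bounded order that is invertible at this base point. After the table in Step 1, the construction and the proof of Theorem 1 use only such a pencil. They give a variant for $F$ whose cost is at most $\rho'\,\mathrm{OPT}_F(\boldsymbol t)$, with $\rho'$ depending only on $f$.

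Any program that is correct for $f$ at $\boldsymbol q$ can be split into blocks. An inversion remains one inversion. Every other instruction becomes at most $2K^3$ instructions, none more expensive than the original. The resulting program is correct for $F$ at $\boldsymbol t$, so $\mathrm{OPT}_F(\boldsymbol t)\le2K^3\,\mathrm{OPT}(\boldsymbol q)$.

There are at most $K^2$ output blocks, so we may take $\rho=2K^5\rho'$. The blocked variant depends only on which $t_j$ are positive and on their order, which leaves finitely many possibilities. ∎

Unlike Theorem 1, this is an existence result. We do not bound $\rho$ or the work needed to find the partitions.

## VII. Examples

The table evaluates (1) for $\phi(a,b,c)=abc$. By Theorem 1, each entry is the optimal cost up to a constant factor. In the first three rows, $A$ and $B$ are $n\times n$, $U$ is $n\times k$, $V$ is $k\times n$, and $k\le n$. In the last two, $H$ is $m\times n$, $y$ is a vector, and $P$ and $R$ are symmetric.

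| Expression | Decisive words | $\Gamma$ |
|---|---|---|
| $(I+UV)^{-1}B$ | term $UVB$ | $n^2k$ |
| $(A+UV)^2-A^2$ | term $AUV$ | $n^2k$ |
| $(A+UV)^2-B^2$ | term $AA$ | $n^3$ |
| $(H^TH+I)^{-1}H^Ty$ | cycle $H^TH$ | $mn\min(m,n)$ |
| $PH^T(HPH^T+R)^{-1}y$ | cycles $HPH^T$ and $R-I$ | $\max\{n^2\min(m,n),\,m^3\}$ |

The second and third expressions have the same shape and differ only in a repeated operand. Minimization detects the cancellation without any rewrite rule. In the last two rows every term has bottleneck 1, so the cycles determine the cost.

## VIII. Conclusions

We have given a compilation method with performance guarantees for expressions with sums, products, transposes, inverses, and symbolic sizes. For regular expressions, the widths determine the optimal cost over all correct kernel programs within a factor $O(s^3)$, and the order of the sizes suffices to construct matching code. Blocking extends bounded loss to all expressions. The number of complete variants cannot in general be polynomial, although a polynomial-size description generates them all.

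Several questions remain. The factor $O(s^3)$ is not claimed to be tight, and it is larger than the constant that [1] obtains for chains against parenthesizations. Triangular and orthogonal operands, which [1] supports, are not exploited here. Like other Woodbury-type rewritings, our variants may meet a singular pivot on exceptional inputs for which the original expression is defined. Their numerical stability and measured performance have not been studied.

## Appendix

### A. Lemma 5

*Proof.* Subtracting the words of length at most one from the output of $\hat P$ gives a program $Q$ with the same domain. By Lemma 3, on every multiple of $\boldsymbol q$ we have $Q=\lambda G\mu$ wherever both sides are defined.

Suppose that $Q$ is defined at $X$ and that $I-T(X)$ is singular. Choose points $X_i\to X$ at which $G$ exists. Then $\|G(X_i)\|\to\infty$. After passing to a subsequence, $G(X_i)/\|G(X_i)\|\to\Omega\ne0$.

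Fix $\ell\ge1$. Let $U,U'$ be points of size $\ell\boldsymbol q$ at which both $Q$ and $G$ are defined. For arbitrary tuples $\xi=(\xi_e)$ and $\eta=(\eta_e)$ of the appropriate shapes, consider the points

$$Y_i=\begin{pmatrix}U&\xi&0\\0&X_i&\eta\\0&0&U'\end{pmatrix}.$$

At such a point, every value of $Q$ is block upper triangular, and its diagonal blocks are its values at the three diagonal points. After a permutation, the same holds for every matrix that $Q$ inverts. So $Q$ is defined at $\lim_iY_i$, and $\lambda G(Y_i)\mu$ stays bounded.

Block rows 1 and 2 and block columns 2 and 3 of $\lambda G(Y_i)\mu$ form the matrix $\Lambda\,G(X_i)\,\Pi$, where

$$\Lambda=\begin{pmatrix}\lambda G(U)T(\xi)\\\lambda\end{pmatrix},\qquad\Pi=\bigl(\mu,\ \ T(\eta)G(U')\mu\bigr).$$

It follows that $\Lambda\Omega\Pi=0$. The permitted $U$ and $U'$ are dense, so by continuity this identity holds whenever $G(U)$ and $G(U')$ exist.

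Take a word $x=e_1\cdots e_t$ with $1\le t\le\ell$, and a row vector $y$ with as many entries as $X_{e_t}$ has columns. Put

$$U_e=\sum_{j<t,\ e_j=e}E_{j,j+1}.$$

Let $\xi_{e_t}$ have $y$ as its $t$-th row, and let all other entries of $\xi$ be zero. Then $T(U)$ is nilpotent, so $G(U)$ exists, and the first row of $\Lambda$ is $(\lambda T_x)\otimes y$. The rows $\lambda\otimes y$, which correspond to the empty word, come from the lower block of $\Lambda$.

By minimality, these rows span the whole row space when $\ell$ is large. The symmetric construction for $U'$ and $\eta$, which are chosen independently of $U$ and $\xi$, gives a spanning set of columns. Hence $\Omega=0$, a contradiction. ∎

### B. Lemma 7

Let $\mathcal B$ be a linear space of square complex matrices. The *deficiency* of a subspace $U$ is $\dim U-\dim\mathcal BU$, where $\mathcal BU$ is the span of all images of $U$. We use two known facts.

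1. If no subspace has positive deficiency, then $\mathcal B\otimes\mathbb C^{n\times n}$ contains an invertible matrix for some $n\ge1$ [15, Theorem 1.5].
2. The subspaces of maximum deficiency are closed under intersection, so there is a unique smallest one [16, Lemma 2.1].

The use of symmetry below follows [16].

*Proof.* Form the letters with all $a_X=0$. Let $B=B_0+\sum_eB_e\,e$ be the direct sum of the pencils of all subexpressions of $\hat f$. By Step 1, $\hat f$ is defined at a point exactly when $B$ is invertible there.

Let $F_v$ be the complex coordinate space of the states with symbol $v$. For a family of subspaces $W_v\subseteq F_v$, put

$$W'_u=B_0W_u+\sum_{e:\,u_e=u}B_eW_{v_e}.$$

Let $\mathcal C$ be the cone of real vectors $\boldsymbol q\ge0$ such that

$$\sum_v(\dim W'_v-\dim W_v)\,q_v\ge0$$

for every family. Only finitely many distinct inequalities occur, so $\mathcal C$ is a rational polyhedral cone. At any point of size $\boldsymbol q$, the pencil maps $\bigoplus_vW_v\otimes\mathbb C^{q_v}$ into $\bigoplus_vW'_v\otimes\mathbb C^{q_v}$. Hence $\mathcal D\subseteq\mathcal C$.

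Conversely, let $\boldsymbol q\in\mathcal C$ be integral. Let $\mathcal B$ be spanned by $B_0\otimes I$ and all $B_e\otimes H$, where $H$ is any $q_{u_e}\times q_{v_e}$ matrix. Conjugation by $\prod_v\mathrm{GL}(q_v)$ preserves $\mathcal B$. By Fact 2, the smallest subspace of maximum deficiency is invariant under this group.

That subspace therefore has the form $\bigoplus_vW_v\otimes\mathbb C^{q_v}$, where we take $W_v=0$ if $q_v=0$. Its image under $\mathcal B$ is $\bigoplus_vW'_v\otimes\mathbb C^{q_v}$. Since $\boldsymbol q\in\mathcal C$, its deficiency is at most zero.

Fact 1 now gives an invertible element of $\mathcal B\otimes\mathbb C^{n\times n}$. After a perturbation, the coefficient $Y_0$ of $B_0\otimes I$ in this element is invertible. Multiplying by $I\otimes Y_0^{-1}$ gives an invertible value of the pencil at a point of size $n\boldsymbol q$. By Lemma 3(b), $2n\boldsymbol q\in\mathcal D$.

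Thus $\mathcal C$ is generated as a cone by finitely many vectors $r_1,\dots,r_m\in\mathcal D$. Every integer point of $\mathcal C$ has the form $p+\sum_ic_ir_i$, where $c\in\mathbb Z_{\ge0}^m$ and $p$ is one of the finitely many integer points of $\{\sum_i\theta_ir_i:0\le\theta_i<1\}$.

For each $p$, Dickson's lemma shows that the set of $c$ with $p+\sum_ic_ir_i\in\mathcal D$ has finitely many minimal elements. The corresponding points of $\mathcal D$, together with the $r_i$, generate $\mathcal D$. ∎
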